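# Random Thinning Gives a Short Proof of the Statistical Efficiency of Mean-Field Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Huang, Yardim and He that a maximum likelihood algorithm learns Mean-Field Control (MFC) and Mean-Field Games (MFG) at a cost governed by the Mean-Field Model-Based Eluder Dimension (MF-MBED). The new ingredient is a one-paragraph random thinning argument. It bounds expected prediction errors directly by the pointwise eluder dimension, replacing the usual pigeonhole argument and the two concentration steps around it. The algorithm is unchanged. One proof covers both objectives, with or without contraction, and improves the dependence on the horizon. An example shows that two conventions left implicit in the original statement are necessary.

## 1 INTRODUCTION

Mean-Field Reinforcement Learning describes a large population of identical agents who interact through the distribution of their states. In MFC the goal is a policy with high return, and in MFG it is a Nash Equilibrium (NE). Huang, Yardim and He (2024), henceforth HYH, proved that one algorithm based on Maximum Likelihood Estimation (MLE) solves both problems for realizable Lipschitz model classes. For a fixed horizon and fixed Lipschitz constants, it uses $\tilde O(d/\varepsilon^2)$ trajectories, where $d$ is the MF-MBED.

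Their proof follows the standard route for eluder dimension bounds, which is long for two reasons.

- **It changes the notion of error twice.** MLE controls expected errors, and the objectives depend on expected errors. The eluder dimension, however, concerns individual points. One concentration argument passes to the observed points, and a second passes back.
- **It needs a combinatorial argument in between.** Points with large error are packed greedily into independent sequences, a pigeonhole argument counts them, and the errors are then sorted and summed.

This suggests a question:

> *Can the eluder dimension be applied directly to the distributions that the learner generates?*

It can. Once the run is over, draw a fresh point from each round's distribution and keep it with a small probability. Markov's inequality shows that, in expectation, at least half of the kept points with large error are independent of their kept predecessors. The definition of the dimension bounds their number.

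Our contributions are the following.

- We prove an eluder bound for arbitrary sequences of distributions by this argument (Lemma 6.1).
- We deduce both main theorems of HYH from it, using one likelihood moment bound and one density comparison. These are also proved here. The entire proof is Sec. 6 and the three short Appendices A–C.
- We improve the number of rounds. The factor $(1+L_TH)^2$ becomes $1+L_T^2H$, and without contraction the leading factor $H^2$ disappears.

## 2 RELATED WORK

**Mean-Field RL.** The setting, dimension and algorithm below are due to HYH, as are the two density recursions in Appx. C and the optimism argument in Sec. 6. Huang, He and Krause (2024) later treated MFG with a different algorithm and a partial version of the dimension, and removed the exponential prefactor. Their upper bound covers neither MFC nor the algorithm studied here.

**Eluder Dimension Arguments.** The pigeonhole argument is due to Russo and Van Roy (2013). It is reused by Jin et al. (2021), who define a dimension on distributions, by Liu et al. (2022), and in the notes of Foster and Rakhlin (2023). Closest in purpose to our lemma is the work of Foster et al. (2020), which bounds disagreement coefficients under a fixed distribution by pointwise dimensions. Wang et al. (2020) subsample data inside an algorithm and use the eluder dimension to bound the subsample's size.

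Sampling and then deleting conflicts is the classical alteration method for finding independent sets in graphs (Alon and Spencer, 2016, Ch. 3). We do not know of an earlier use of it to prove the eluder bound.

**Likelihood Confidence Sets.** Optimistic MLE appears in Liu et al. (2022). The square-root likelihood calculation in Appx. B is standard; see Zhang (2006), Agarwal et al. (2020) and Foster et al. (2021).

## 3 BACKGROUND

### 3.1 Setting and Notation

Let $\mathcal S$ and $\mathcal A$ be discrete state and action spaces, and put $\mathcal X=\mathcal S\times\mathcal A\times\Delta(\mathcal S)$. A model $M$ consists of kernels $P_{M,h}:\mathcal X\to\Delta(\mathcal S)$ for $h\in[H]$. All models share a known initial law $\mu_1$ and known rewards $r_h:\mathcal X\to[0,1/H]$. The true model is $M^*$, abbreviated to $*$ in subscripts.

Policies are Markov and may depend on $h$. A population following $\pi$ has densities $\mu^\pi_{M,1}=\mu_1$ and $\mu^\pi_{M,h+1}=\Gamma^\pi_{M,h}(\mu^\pi_{M,h})$, where
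$$\Gamma^\pi_{M,h}(\mu)=\sum_{s,a}\mu(s)\pi_h(a|s)P_{M,h}(s,a,\mu).$$
A $(\sigma,\pi)$*-trajectory* records one agent following $\sigma$ in this population:
$$s_1\sim\mu_1,\qquad a_h\sim\sigma_h(\cdot|s_h),\qquad s_{h+1}\sim P_{M,h}(s_h,a_h,\mu^\pi_{M,h}).$$
Its return $\sum_h r_h(s_h,a_h,\mu^\pi_{M,h})$ has mean $J_M(\sigma;\pi)$. The learner may request independent $(\sigma,\pi)$-trajectories of $M^*$, with their rewards.

We write $\|p-q\|$ for total variation distance (TV), and $\mathbb H(p,q)=(1-\sum_s\sqrt{p(s)q(s)})^{1/2}$ for Hellinger distance. Both are metrics bounded by $1$, and $\mathbb H^2(p,q)\le\|p-q\|\le\sqrt2\,\mathbb H(p,q)$. For laws $\lambda,\lambda'$ and kernels $Q,Q'$, the triangle inequality through $\lambda'Q$ gives
$$\|\lambda Q-\lambda'Q'\|\le\|\lambda-\lambda'\|+\mathbb E_{y\sim\lambda'}\|Q(y)-Q'(y)\|.\tag{1}$$

**Mean-Field Control.** The optimality gap is $\mathcal E_{\rm Opt}(\pi)=\sup_{\pi'}J_*(\pi';\pi')-J_*(\pi;\pi)$.

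**Mean-Field Game.** With $\Delta_M(\sigma,\pi)=J_M(\sigma;\pi)-J_M(\pi;\pi)$, the exploitability is $\mathcal E_{\rm NE}(\pi)=\sup_\sigma\Delta_*(\sigma,\pi)$. A policy $\pi$ is an NE of $M$ if $\Delta_M(\sigma,\pi)\le0$ for all $\sigma$.

### 3.2 Assumptions

The learner is given a finite model class $\mathcal M$.

**Assumption 1 (Realizability).** $M^*\in\mathcal M$.

**Assumption 2 (Lipschitz Continuity).** For all $M\in\mathcal M$ and all $h,s,a,\mu,\mu'$,
$$\|P_{M,h}(s,a,\mu)-P_{M,h}(s,a,\mu')\|\le L_T\|\mu-\mu'\|,\qquad |r_h(s,a,\mu)-r_h(s,a,\mu')|\le L_r\|\mu-\mu'\|.$$

Let $\rho$ be any common TV-Lipschitz constant of the maps $\Gamma^\pi_{M,h}$. By (1), $\rho=1+L_T$ always works. The *contraction assumption* of HYH says that some $\rho=L_\Gamma<1$ works.

## 4 MEAN-FIELD MODEL-BASED ELUDER DIMENSION

**Definition 4.1 (Independent Sequences).** Let $\mathcal F$ be a class of maps $\mathcal X\to\Delta(\mathcal S)$, let $D\in\{\mathrm{TV},\mathbb H\}$, and fix $\alpha\ge1$. A sequence $x_1,\dots,x_n$ is *independent at scale $t$* if for each $k$ there are $f,f'\in\mathcal F$ with
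$$\sum_{i<k}D^2(f(x_i),f'(x_i))\le t^2\qquad\text{and}\qquad D(f(x_k),f'(x_k))>\alpha t.$$
Let $\operatorname{dimE}_\alpha(\mathcal F,D,\eta)$ be the greatest length of a sequence that is independent at some scale $t\ge\eta$. It is non-increasing in $\eta$.

**Definition 4.2 (MF-MBED).** Call $D\in\{\mathrm{TV},\mathbb H\}$ *admissible at step $h$* if, for all $M,s,a,\mu,\mu'$,
$$D\big(P_{M,h}(s,a,\mu),P_{M,h}(s,a,\mu')\big)\le L_T\|\mu-\mu'\|.$$
TV is admissible by Assumption 2. With $\mathcal M_h=\{P_{M,h}:M\in\mathcal M\}$, set
$$\operatorname{dimE}_\alpha(\mathcal M,\eta)=\max_h\ \min_{D\text{ admissible at }h}\operatorname{dimE}_\alpha(\mathcal M_h,D,\eta).$$

**Comparison with the Original Formulation.** We make two conventions of HYH explicit.

1. Their displayed definition takes the minimum over both distances, and their displayed Lipschitz assumption mentions only TV. Their Sec. 6 and Appx. B.1 explain that Hellinger Lipschitz continuity is required when the Hellinger dimension is used. Admissibility expresses this requirement.
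2. They fix $\alpha$ and do not display it as a factor in the number of rounds. We treat it as a constant when comparing bounds, and we display the factor $\alpha^2$.

Proposition D.1 shows that the theorem is false, for every algorithm, if either convention is dropped.

## 5 LEARNING IN MEAN-FIELD RL BY MAXIMUM LIKELIHOOD

### 5.1 Main Algorithm

We restate the algorithm of HYH. Put $\iota=\log(2|\mathcal M|KH/\delta)$. In round $k$ the population follows $\pi^k$. The observed agent uses the policies in a list $\Pi^k$, which is $(\pi^k)$ for MFC and $(\pi^k,\tilde\pi^k)$ for MFG.

**Algorithm 1.** Start from arbitrary $\pi^1,\tilde\pi^1$. For $k=1,\dots,K$:

1. For each $\sigma\in\Pi^k$ and $h\in[H]$, draw a new $(\sigma,\pi^k)$-trajectory and record its step-$h$ transition $(s,a,s')$.
2. Let $l^k(M)$ be the sum of $\log P_{M,h}(s'|s,a,\mu^{\pi^i}_{M,h})$ over the transitions recorded in rounds $i\le k$. Set
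$$\widehat{\mathcal M}^k=\{M\in\mathcal M:l^k(M)\ge\max_{M'\in\mathcal M}l^k(M')-\iota\}.$$
3. **MFC:** choose $(\pi^{k+1},M^{k+1})$ to maximize $J_M(\pi;\pi)$ over all $\pi$ and $M\in\widehat{\mathcal M}^k$.

   **MFG:** choose any $M^{k+1}\in\widehat{\mathcal M}^k$ and an NE $\pi^{k+1}$ of it. Then choose $(\tilde\pi^{k+1},\tilde M^{k+1})$ to maximize $\Delta_M(\sigma,\pi^{k+1})$ over all $\sigma$ and $M\in\widehat{\mathcal M}^k$. Call the maximum $U_{k+1}$.

*Output for MFG.* Return the policy $\pi^k$, $2\le k\le K+1$, with the smallest $U_k$.

*Output for MFC.* Draw $N=\lceil\log_{3/2}(1/\delta)\rceil$ policies independently and uniformly from $\pi^2,\dots,\pi^{K+1}$. Evaluate each on $\lceil16\varepsilon^{-2}\log(2N/\delta)\rceil$ trajectories, and return the one with the best average return.

As in HYH, the selections in step 3 are oracle calls. Appx. D.1 recalls why they exist for finite $\mathcal S$ and $\mathcal A$.

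### 5.2 Main Results on Statistical Efficiency

Define
$$w_h=1+L_T\sum_{n=0}^{H-h-1}\rho^n,\qquad W=\sum_{h=1}^Hw_h.$$

**Theorem 5.1 (Main Result).** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon,\delta\in(0,1)$ and $\alpha\ge1$, and set*
$$\eta=\frac{\varepsilon}{24\alpha(1+L_rH)W},\qquad d=\operatorname{dimE}_\alpha(\mathcal M,\eta).$$
*Run Algorithm 1 with any positive integer $K$ satisfying*
$$K\ge24(1+L_T^2H)\,d\,\iota/\eta^2.\tag{2}$$

- *For MFC, it uses $HK+O(\varepsilon^{-2}\log^2(2/\delta))$ trajectories, and its output has $\mathcal E_{\rm Opt}\le\varepsilon$ with probability at least $1-3\delta$.*
- *For MFG, it uses $2HK$ trajectories, and its output has $\mathcal E_{\rm NE}\le\varepsilon$ with probability at least $1-\delta$.*

Let $A=24(1+L_T^2H)\max\{d,1\}/\eta^2$. Every $K\ge2A\log(4A|\mathcal M|H/\delta)$ satisfies (2). For $d\ge1$ it therefore suffices to take
$$K=\tilde O\Big(\alpha^2(1+L_rH)^2(1+L_T^2H)\,W^2\,\frac d{\varepsilon^2}\Big).\tag{3}$$

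**Recovering the Original Theorems.** Theorems 5.1 and 5.2 of HYH assert these guarantees, with failure probabilities $5\delta$ and $3\delta$, for
$$K=\tilde O\Big(H^2(1+L_rH)^2(1+L_TH)^2G^2\,\frac{\operatorname{dimE}_\alpha(\mathcal M,\varepsilon_0)}{\varepsilon^2}\Big),\qquad \varepsilon_0=\frac{c\,\varepsilon}{\alpha H(1+L_rH)(1+L_TH)G}.$$
Here $c$ is a small constant, and $G$ depends on the case.

- In general, $G=((1+L_T)^H-1)/L_T$, read as $H$ when $L_T=0$. Taking $\rho=1+L_T$ gives $w_h=(1+L_T)^{H-h}$, so $W=G$.
- Under contraction, $G=1+L_T/(1-L_\Gamma)$. Taking $\rho=L_\Gamma$ gives $w_h\le G$, so $W\le HG$.

In both cases $\eta\ge\varepsilon_0$ when $c\le1/24$, so $d\le\operatorname{dimE}_\alpha(\mathcal M,\varepsilon_0)$. Also $1+L_T^2H\le(1+L_TH)^2$. Hence (3) implies both theorems.

The appendix of HYH restates the MFC bounds without the leading $H^2$. In the general case (3) gives that version too. In the contraction case their own proof restores the $H^2$, in agreement with the main-text statement recovered here.

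## 6 PROOF OF THE MAIN THEOREM

We state three lemmas, proved in Appendices A–C, and deduce the theorem in two steps.

Let $D_h$ attain the minimum in Definition 4.2. Within round $k\le K+1$, let $\mathbb E_\sigma$ denote expectation over a $(\sigma,\pi^k)$-trajectory of $M^*$, and write $x_{M,h}=(s_h,a_h,\mu^{\pi^k}_{M,h})$. Let $\nu_h^k$ be the law of $x_{*,h}$ when $\sigma$ is drawn uniformly from $\Pi^k$. Define
$$I^k(M)=\sum_{\sigma\in\Pi^k}\sum_{h=1}^H\mathbb E_\sigma\,\mathbb H^2\big(P_{M,h}(x_{M,h}),P_{*,h}(x_{*,h})\big),\qquad g_{M,h}(x)=D_h\big(P_{M,h}(x),P_{*,h}(x)\big).$$
The likelihood controls $I^k$, in which each model uses its own density. The dimension concerns $g_{M,h}$, in which both models receive the same input.

**Step 1: Bounding the Prediction Error.** The first lemma is the new ingredient. It is a deterministic statement, so it applies to each realized run, however the models and distributions were chosen.

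**Lemma 6.1 (Thinning).** *Let $\nu_1,\dots,\nu_K$ be distributions on $\mathcal X$, let $f^*,f_1,\dots,f_K\in\mathcal F$, and put $g_k(x)=D(f_k(x),f^*(x))$. Suppose $B\ge1$ and $\sum_{i<k}\mathbb E_{\nu_i}g_k^2\le B$ for every $k$. Then for every $\eta>0$,*
$$\sum_{k=1}^K\mathbb E_{\nu_k}g_k\le\alpha\eta K+\frac{4\alpha B}{\eta}\operatorname{dimE}_\alpha(\mathcal F,D,\eta).$$

**Lemma 6.2 (Likelihood).** *With probability at least $1-\delta$, for all $k\le K$ we have $M^*\in\widehat{\mathcal M}^k$, and every $M\in\widehat{\mathcal M}^k$ satisfies $\sum_{i\le k}I^i(M)\le\frac32\iota$.*

**Lemma 6.3 (Density Comparison).** *For every $k$, $M\in\mathcal M$, $h\in[H]$ and $\sigma\in\Pi^k$,*
$$\mathbb E_{\nu^k_h}g_{M,h}^2\le4(1+L_T^2H)\,I^k(M),\tag{4}$$
$$|J_M(\sigma;\pi^k)-J_*(\sigma;\pi^k)|\le3(1+L_rH)\sum_{j=1}^Hw_j\,\mathbb E_{\nu^k_j}g_{M,j}.\tag{5}$$

Fix a run in the event of Lemma 6.2. For $2\le k\le K+1$, let
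$$\operatorname{err}_k=\max_{M\in\widehat{\mathcal M}^{k-1},\ \sigma\in\Pi^k}|J_M(\sigma;\pi^k)-J_*(\sigma;\pi^k)|,$$
and let $\bar M^k$ be a model attaining the maximum. Lemma 6.2 and (4) give
$$\sum_{i<k}\mathbb E_{\nu_h^i}\,g_{\bar M^k,h}^2\le B:=6(1+L_T^2H)\iota .$$
Here $B\ge1$, and (2) says exactly that $K\ge4Bd/\eta^2$. For each $h$, Lemma 6.1 applied to rounds $2,\dots,K+1$ gives $\sum_k\mathbb E_{\nu^k_h}g_{\bar M^k,h}\le2\alpha\eta K$. By (5),
$$\frac1K\sum_{k=2}^{K+1}\operatorname{err}_k\le6\alpha(1+L_rH)W\eta=\frac\varepsilon4.\tag{6}$$

**Step 2: From Prediction Error to the Learning Objectives.** For MFG, we have $M^*\in\widehat{\mathcal M}^{k-1}$, and $\pi^k$ is an NE of $M^k$. Therefore
$$\mathcal E_{\rm NE}(\pi^k)\le U_k\le\Delta_{\tilde M^k}(\tilde\pi^k,\pi^k)-\Delta_{M^k}(\tilde\pi^k,\pi^k)\le4\operatorname{err}_k.$$
The last inequality holds because each of the two $\Delta$ terms is within $2\operatorname{err}_k$ of $\Delta_*(\tilde\pi^k,\pi^k)$. By (6), the smallest $U_k$ is at most $\varepsilon$.

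For MFC, optimism gives
$$0\le\mathcal E_{\rm Opt}(\pi^k)\le J_{M^k}(\pi^k;\pi^k)-J_*(\pi^k;\pi^k)\le\operatorname{err}_k.$$
By (6), at least half of the $K$ policies have gap at most $\varepsilon/2$. The $N$ draws miss all of these with probability at most $2^{-N}\le\delta$. By Hoeffding's inequality, all $N$ estimated returns are accurate to $\varepsilon/4$ except with probability $\delta$. Outside these two events, the output has gap at most $\varepsilon$.

The trajectory counts follow from the description of the algorithm. This proves Theorem 5.1. ∎

## 7 DISCUSSION AND OPEN PROBLEMS

The points that witness an eluder bound need not be the points that the learner observed. Drawing them afresh makes them independent of the selected models, which is why Markov's inequality suffices.

**Other Eluder Analyses.** Lemma 6.1 uses no mean-field structure. With point masses, it gives the usual $\sqrt{BdK}$-type bound of Russo and Van Roy. It may shorten other analyses that combine expected in-sample errors with a pointwise dimension.

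**Dependence on the Horizon.** Without contraction, $W$ can still be exponential in $H$. We have not determined the best dependence on $H$ for Algorithm 1.

## A Proof for the Eluder Bound

*Proof of Lemma 6.1.* Write $d=\operatorname{dimE}_\alpha(\mathcal F,D,\eta)$. Since $g_k\le1$, we may assume $\eta\le1$. Fix $t\in[\eta,1]$ and put $p=t^2/(2B)$. Draw $x_k\sim\nu_k$ and $b_k\sim\mathrm{Bernoulli}(p)$ for $k\in[K]$, all independently. Say that $k$ *survives* if
$$b_k=1,\qquad g_k(x_k)>\alpha t,\qquad\sum_{i<k}b_i\,g_k(x_i)^2\le t^2.$$
The surviving points form an independent sequence at scale $t$, witnessed by the pairs $(f_k,f^*)$. So at most $d$ indices survive.

For fixed $k$, the three conditions are independent events. The sum in the third has mean at most $pB=t^2/2$, so that event has probability at least $1/2$ by Markov's inequality. Counting survivors in expectation gives
$$\frac p2\sum_k\nu_k(g_k>\alpha t)\le d,\qquad\text{that is,}\qquad\sum_k\nu_k(g_k>\alpha t)\le\frac{4Bd}{t^2}.$$
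Since $g_k\le1\le\alpha$, integration over $t$ yields
$$\sum_k\mathbb E_{\nu_k}g_k=\alpha\int_0^1\sum_k\nu_k(g_k>\alpha t)\,dt\le\alpha\eta K+\frac{4\alpha Bd}\eta.\qquad∎$$

## B Proof for the MLE Argument

*Proof of Lemma 6.2.* Fix $M$. Consider a transition recorded for $(\sigma,h)$, with likelihood ratio $R=P_{M,h}(s'|x_{M,h})/P_{*,h}(s'|x_{*,h})$. Condition on everything before its trajectory was drawn. Summing over $s'$ gives $\mathbb ER\le1$ and $\mathbb E\sqrt R=1-u\le e^{-u}$, where $u$ is the $(\sigma,h)$ term of that round's $I^i(M)$.

The product of these ratios through round $k$ is $\Lambda=e^{l^k(M)-l^k(M^*)}$. By successive conditioning, both
$$\Lambda\qquad\text{and}\qquad\sqrt\Lambda\,\exp\Big(\sum_{i\le k}I^i(M)\Big)$$
have mean at most $1$. By Markov's inequality and a union bound, both are at most $e^\iota$ for all $M$ and $k$, except with probability $2|\mathcal M|Ke^{-\iota}\le\delta$.

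The first bound says that $M^*\in\widehat{\mathcal M}^k$. If $M\in\widehat{\mathcal M}^k$, then $\Lambda\ge e^{-\iota}$, and the second bound gives $\sum_{i\le k}I^i(M)\le\frac32\iota$. ∎

## C Proof for the Density Comparison

*Proof of Lemma 6.3.* We drop the index $k$. Let $m_h=\|\mu^\pi_{M,h}-\mu^\pi_{*,h}\|$. Let $t_h^\sigma$ be the TV distance between the laws of $(s_h,a_h)$ in the $(\sigma,\pi)$-trajectories of $M$ and $M^*$. This equals the distance between the laws of $s_h$, so $t_h^\pi=m_h$. Iterating (1) gives
$$t_h^\sigma\le\sum_{j<h}\mathbb E_\sigma\|P_{M,j}(x_{M,j})-P_{*,j}(x_{*,j})\|.\tag{7}$$

**Proof of (4).** Take $\sigma=\pi$ in (7). The inequality $\mathrm{TV}\le\sqrt2\,\mathbb H$ and Cauchy–Schwarz give $m_h^2\le2H\,I(M)$. By the triangle inequality and admissibility of $D_h$,
$$g_{M,h}(x_{*,h})\le\sqrt2\,\mathbb H\big(P_{M,h}(x_{M,h}),P_{*,h}(x_{*,h})\big)+L_Tm_h.$$
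Squaring and averaging gives $\mathbb E_{\nu_h}g_{M,h}^2\le4I(M)+4L_T^2H\,I(M)$.

**Proof of (5).** Put $e_h=\max_{\sigma\in\Pi}\mathbb E_\sigma\|P_{M,h}(x_{*,h})-P_{*,h}(x_{*,h})\|$. The list $\Pi$ has at most two entries and $\mathrm{TV}\le\sqrt2D_h$, so $e_h\le3\,\mathbb E_{\nu_h}g_{M,h}$.

The triangle inequality through $\Gamma^\pi_{M,h}(\mu^\pi_{*,h})$ gives $m_{h+1}\le\rho m_h+e_h$. Since $m_1=0$, we obtain $m_h\le\sum_{j<h}\rho^{h-1-j}e_j$. By (7) and Assumption 2, for all $h$ and $\sigma\in\Pi$,
$$t_h^\sigma\le\sum_{j=1}^H(e_j+L_Tm_j)\le\sum_{j=1}^Hw_je_j=:E.$$
In particular $m_h\le E$. The expected rewards of the two models at step $h$ differ by at most $t_h^\sigma/H+L_rm_h$. Summing over $h$ gives at most $(1+L_rH)E$. ∎

## D Existence and the Role of the Conventions

The proof of Theorem 5.1 does not depend on this appendix.

### D.1 Existence of the Selections

For finite $\mathcal S$ and $\mathcal A$, the maxima in Algorithm 1 exist by continuity and compactness. For the NE we recall the argument of HYH. Let $Q_h^\pi$ be the action-value function, in model $M$, of an agent following $\pi$ in a population following $\pi$.

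Replace each $\pi_h(\cdot|s)$ by the Euclidean projection of $\pi_h(\cdot|s)+Q^\pi_h(s,\cdot)$ onto $\Delta(\mathcal A)$. This map is continuous, so Brouwer's theorem gives a fixed point. At that point, $\langle Q_h^\pi(s,\cdot),u-\pi_h(\cdot|s)\rangle\le0$ for all $h$, $s$ and $u\in\Delta(\mathcal A)$. By backward induction, $\pi$ is a best response to its own population.

### D.2 Both Conventions Are Necessary

**Proposition D.1.** *For each $\tau\in(0,1/4]$ there is a class of $n=\lceil\tau^{-2}\rceil$ models satisfying Assumption 2 with $H=3$, $L_T=1$ and $L_r=0$, with the following properties.*

1. *For all $h$ and $\eta>0$, $\operatorname{dimE}_1(\mathcal M_h,\mathbb H,\eta)\le16$ and $\operatorname{dimE}_{8/\tau}(\mathcal M_h,\mathrm{TV},\eta)\le1$.*
2. *Any learner for MFC or MFG that reaches accuracy $\varepsilon=\tau/12$ with probability at least $1/2$ in every model needs a budget of at least $\tau^{-4}/16$ trajectories.*

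A theorem that ignored admissibility, or had no factor depending on $\alpha$, would promise $\tilde O(\tau^{-2})$ trajectories for this class.

*Proof.* Let $\mathcal A=[n]$ and $\mathcal S=\{-1,1\}^n\cup\{\mathsf{win},\mathsf{lose},\bot_1,\dots,\bot_n\}$. The initial and final states are fixed. The only reward is $1/3$, received when $s_3=\mathsf{win}$.

For $j\in[n]$, let $q_j(s)=2^{-n}(1+\tau^2s^{(j)})$ on $\{-1,1\}^n$, where $s^{(j)}$ is the $j$-th coordinate. Let $v_{j,a}$ give $\mathsf{win}$ with probability $(1+\tau\mathbf 1\{a=j\})/2$, and $\mathsf{lose}$ otherwise. Model $j$ has $P_{j,1}\equiv q_j$ and
$$P_{j,2}(s,a,\mu)=(1-c_j(\mu))\,v_{j,a}+c_j(\mu)\,\delta_{\bot_j},\qquad c_j(\mu)=\min\{\tau^2,\|\mu-q_j\|\}.$$
Each $c_j$ is $1$-Lipschitz, so Assumption 2 holds.

**Dimensions.** At steps 1 and 3 the kernels ignore their input, so independent sequences have length at most $1$.

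At step 2, take $i\ne j$. Since $\|q_i-q_j\|=\tau^2/2$, we have $\max\{c_i(\mu),c_j(\mu)\}\ge\tau^2/4$ for every $\mu$. Also $\mathbb H^2(v_{i,a},v_{j,a})\le\tau^2$. Hence, at every input, the two kernels satisfy
$$\tau^2/8\le\mathbb H^2\le1-(1-\tau^2)^2\le2\tau^2,\qquad\tau^2/4\le\mathrm{TV}\le2\tau.$$
Consider the last point of a sequence of length $\ell$ that is independent at scale $t$. For $\mathbb H$ with $\alpha=1$, we get $(\ell-1)\tau^2/8\le t^2<2\tau^2$, so $\ell\le16$. For TV with $\alpha=8/\tau$, we get $t<\tau^2/4$, so the point has no predecessor.

**Lower bound.** We use the standard change of measure for bandits (Lattimore and Szepesvári, 2020, Ch. 15). In model $j$ the step-2 density is always $q_j$, at which $c_j$ vanishes. Thus every trajectory has $s_2\sim q_j$ and $s_3\sim v_{j,a_2}$. Both objectives equal
$$\frac\tau6\Big(1-\sum_sq_j(s)\pi_2(j|s)\Big).$$
Let $q_0$ be uniform on $\{-1,1\}^n$. Since $q_j\le2q_0$, accuracy $\tau/12$ in model $j$ requires $\sum_sq_0(s)\pi_2(j|s)\ge1/4$. So any one policy succeeds in at most four models.

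Consider a learner with a budget of $T$ trajectories, and let $\mathbb P_j$ be the law of its run in model $j$. Let $\mathbb P_0$ be the law when $s_2\sim q_0$ and $s_3$ is uniform on $\{\mathsf{win},\mathsf{lose}\}$. If $T_j$ counts the trajectories with $a_2=j$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le-\tfrac T2\log(1-\tau^4)-\tfrac12\mathbb E_0[T_j]\log(1-\tau^2)\le T\tau^4+\tau^2\,\mathbb E_0[T_j].$$
The average over $j$ is at most $2T\tau^4$. By the inequalities of Pinsker and Jensen, the average success probability is at most $4/n+\tau^2\sqrt T$. Since $n\ge16$, this reaches $1/2$ only if $T\ge\tau^{-4}/16$. ∎

**Remark D.2 (What Holds without Admissibility).** Suppose $d$ is defined by the minimum over both distances, with only Assumption 2 in force. Admissibility was used only to prove (4). When $D_h=\mathbb H$, the inequality $\mathbb H^2\le\mathrm{TV}$ gives instead
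$$\mathbb E_{\nu_h}g_{M,h}^2\le2I(M)+2L_Tm_h\le2I(M)+2L_T\sqrt{2H\,I(M)}.$$
By Cauchy–Schwarz over the rounds, Sec. 6 then applies with $B+2L_T\sqrt{3KH\iota}$ in place of $B$. The conclusions of Theorem 5.1 therefore hold once
$$K\ge\max\big\{8Bd/\eta^2,\ 768\,L_T^2H\iota\,d^2/\eta^4\big\}.$$
By Proposition D.1, this $\varepsilon^{-4}$ dependence is optimal up to logarithmic factors.
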